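\documentclass[oneside,10pt]{amsart}
\usepackage{amssymb,amsmath}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\lst}{\le_{\rm st}}
\newcommand{\lexp}{\le_{\rm exp}}
\newcommand{\tP}{\widetilde{\P}}
\newcommand{\tE}{\widetilde{\E}}

\begin{document}

\title[Approximate stochastic minimality of inventory costs]{Sharp Worst-Case Rates for Approximate Stochastic Minimality of Costs in Bulinskaya's Inventory Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arlotto and Steele asked whether the mean-optimal policy in Bulinskaya's inventory model has a stochastically smaller total cost than every other policy. We determine how close any policy can come to this property. The \emph{defect} of a policy is the least amount that must be subtracted from its $n$-period cost to make that cost stochastically minimal. Suppose that demands lie in $[a,J]$ and that the probability of a delivery delay is strictly between $0$ and $1$. In the worst case over demand densities, the least possible defect has exact order $\sqrt n$ if $a>0$ and exact order $n$ if $a=0$. The upper bound for $a>0$ holds for every demand law and has no logarithmic factor. By contrast, the mean-optimal policy has a defect of order $n$ for every fixed density on $[a,J]$, unless one explicit equation holds.
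\end{abstract}

\maketitle

\section{Choosing a Policy Before Choosing a Utility}

A policy $\pi$ for an $n$-period inventory problem produces a random total cost $\C_n(\pi)$, and different managers rank random costs differently. They will all accept $\pi$ if
\begin{equation}\label{eq:SO}
\C_n(\pi)\lst \C_n(\pi')\quad\text{for all policies }\pi',
\end{equation}
because $\pi$ then minimizes the expectation of every increasing function of the cost. Arlotto and Steele \cite{AS} proved a central limit theorem for the cost of the mean-optimal policy $\pi_n^*$ in the model of Bulinskaya \cite{Bu}. They closed by asking whether $\pi_n^*$ satisfies \eqref{eq:SO}, either for the usual stochastic order or for one of the other orders in \cite{SS}.

Much is known when the criterion is fixed in advance. Exponential utilities can be optimized by dynamic programming \cite{HM}, and inventory versions are solved in \cite{BS,CSSS}. Quantiles are treated in \cite{LZB}. Closer to our subject, Hau et al.\ \cite{HPG} and Marthe et al.\ \cite{Ma} use the policies that are optimal for exponential utilities to approximate those for tail criteria. In all of this work the policy is selected after the criterion. Here a single policy has to serve every criterion, and we ask what that requirement costs.

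\subsection{The Model}

The demands $D_1,D_2,\dots$ are i.i.d.\ with values in $[a,J]$, where $0\le a<J<\infty$. The delivery indicators $Y_1,Y_2,\dots$ are i.i.d.\ Bernoulli$(q)$ and independent of the demands. An order placed in period $i$ arrives at once if $Y_i=1$, and one period later otherwise. We allow randomization through an independent uniform variable $U$, and we put $\F_i=\sigma(U,D_t,Y_t:t\le i)$.

A \emph{policy} is a sequence of $\F_{i-1}$-measurable levels $y_i\ge X_i$, where the inventory is given by $X_1=0$ and $X_{i+1}=y_i-D_i$. Its cost is
\[
\C_n(\pi)=\sum_{i=1}^n\big\{c(y_i-X_i)+Y_iL(y_i-D_i)+(1-Y_i)L(X_i-D_i)\big\},
\]
where $L(z)=\max\{c_hz,-c_pz\}$, $c_h>0$, and $0<c<c_p$. We write
\[
\tau=\frac{c_p}{c_h+c_p}.
\]

\subsection{The Defect of a Policy}

Recall that $X\lst X'$ means $\P(X>t)\le\P(X'>t)$ for all $t$. We also write $X\lexp X'$ if $\E e^{\theta X}\le\E e^{\theta X'}$ for all $\theta>0$. The second order is much weaker, and the increasing convex order lies between the two. The \emph{defect} of $\pi$ is
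\[
\Delta_n^{\rm st}(\pi)=\inf\{\Delta\ge0:\ \C_n(\pi)\lst\C_n(\pi')+\Delta\text{ for all policies }\pi'\}.
\]
We define $\Delta^{\rm exp}_n(\pi)\le\Delta^{\rm st}_n(\pi)$ in the same way.

\subsection{Two Rates for the Least Defect}

\begin{theorem}[Worst-Case Rates]\label{th:rates}
Fix $0<q<1$, the cost rates, and $0\le a<J$. As $n\to\infty$,
\[
\sup_\psi\,\inf_\pi\,\Delta_n^{\rm st}(\pi)\asymp
\begin{cases}\sqrt n&\text{if }a>0,\\ n&\text{if }a=0,\end{cases}
\]
where $\psi$ ranges over the demand densities supported in $[a,J]$. The same holds for $\Delta_n^{\rm exp}$ if $a=0$ or $q\ne\tau$.
\end{theorem}

The lower bounds use only uniform and truncated exponential densities, which belong to the class considered in \cite{AS}. The only rival policies they use are constant base-stock policies. The upper bound for $a>0$ comes from the following construction.

\begin{theorem}[A Nearly Minimal Policy]\label{th:upper}
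If $a>0$, there is a constant $K=K(a,J,c,c_h,c_p)$ with the following property. For every demand law on $[a,J]$, every $q\in[0,1]$, and every $n$, there is a randomized policy $\pi_n^\circ$ such that
\[
\C_n(\pi_n^\circ)\lst\C_n(\pi)+K\sqrt n\quad\text{for all policies }\pi .
\]
\end{theorem}

Thus a shift on the scale of the central limit theorem suffices at every quantile, however far out in either tail.

The densities that attain the rates in Theorem \ref{th:rates} may depend on $n$. To state results for a fixed density, set
\[
F(s)=q\,\P(D_1\le s)+(1-q)\,\P(D_1+D_2\le s),\qquad
\bar s=\frac{(c+2c_p)J-\zeta}{c_h+c_p},
\]
where $\zeta=\max\{(c-c_h)a,(c-c_h)J\}$. As we will see, the roots of $F(s)=\tau$ are the constant levels that minimize the long-run mean cost. The level $\bar s$ minimizes the largest possible cost per period.

\begin{theorem}[Fixed Densities]\label{th:fixed}
Let $0<q<1$, and fix a demand density whose support has endpoints $a$ and $J$.
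\begin{enumerate}
\item[(i)] If $F(\bar s)\ne\tau$, then $\Delta_n^{\rm exp}(\pi_n^*)\asymp n$.
\item[(ii)] If $a=0$, $c\le c_h$, and $F(\bar s)<\tau$, then $\inf_\pi\Delta_n^{\rm exp}(\pi)\asymp n$.
\item[(iii)] If $J<2a$ and $q=\tau$, then $\inf_\pi\Delta_n^{\rm st}(\pi)\asymp\sqrt n$.
\end{enumerate}
\end{theorem}

Part (i) answers the question of \cite{AS} in the negative for every order between $\lst$ and $\lexp$. Part (ii) applies, for instance, to uniform demand on $[0,1]$ with $(c,c_p,c_h,q)=(1,2,18,1/4)$, where $\bar s=1/4$ and $F(\bar s)=11/128<1/10=\tau$. Part (iii) applies to uniform demand on $[2,3]$ when $q=\tau$.

Section \ref{se:back} collects the tools. Sections \ref{se:one} and \ref{se:two} prove Theorem \ref{th:upper}, and Section \ref{se:lower} proves the lower bounds. Throughout, $K$ is a constant that may change from line to line. It depends only on $c,c_h,c_p,J$ and, from Subsection \ref{ss:avg} through Section \ref{se:two}, on $a$. Inequalities between random variables hold almost surely.

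\section{Background on Plans and Their Costs}\label{se:back}

\subsection{Bounded Levels and Mean Costs}

A \emph{plan} is a policy $y=(y_1,\dots,y_n)$ with all levels in $[0,2J]$. In particular, each constant $s\in[0,2J]$ is a plan. Put $G_n(y)=\sum_{i=1}^n\ell_i(y)$, where
\[
\ell_i(y)=cD_i+Y_iL(y_i-D_i)+(1-Y_i)L(y_{i-1}-D_{i-1}-D_i)
\]
and the last term is omitted for $i=1$. Each $\ell_i$ is convex and Lipschitz in $(y_{i-1},y_i)$, and $0\le\ell_i\le B:=cJ+2J\max\{c_h,c_p\}$.

\begin{lemma}\label{lm:reduce}
Every plan satisfies $|\C_n(y)-G_n(y)|\le K$. For every policy $\pi$ there is a plan $y$ with $G_n(y)\le\C_n(\pi)+K$.
\end{lemma}

\begin{proof}
The total ordering cost is $cy_n+c\sum_{i<n}D_i$, which gives the first claim. For the second, let $x_i$ be the levels of $\pi$, and let $y_i$ be the point of $[0,2J]$ nearest to $x_i$. This projection is monotone and $1$-Lipschitz, so $y$ is a plan. For $z\in[0,2J]$ we have $L(x_i-z)\ge L(y_i-z)+c_px_i^-$. Hence the projection increases no carrying cost. Since $x_{n-1}\le x_n+J$, it saves at least $c_p(x_n^--J)$ in period $n$. As $c<c_p$, this offsets the term $cx_n\ge-cx_n^-$ up to a constant.
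\end{proof}

We can therefore work with plans and with $G_n$, at the price of changing defects by at most $K$. Define
\[
\Gamma(s)=c\,\E D_1+q\,\E L(s-D_1)+(1-q)\,\E L(s-D_1-D_2),
\]
and let $\mu=\Gamma(s^*)$ be its minimum, with $s^*\in[0,2J]$. When the demand has a density, $\Gamma'=(c_h+c_p)(F-\tau)$. The variables
\[
\xi_i=cD_i+Y_iL(y_i-D_i)+(1-Y_{i+1})L(y_i-D_i-D_{i+1})
\]
are bounded and $\F_{i+1}$-measurable, with $\E[\xi_i|\F_{i-1}]=\Gamma(y_i)$. Moreover,
\begin{equation}\label{eq:xi}
\sum_{i=1}^n\xi_i-B\le G_n(y)\le\sum_{i=1}^n\xi_i .
\end{equation}
The terms $\xi_i-\Gamma(y_i)$ with odd $i$ are martingale differences, as are those with even $i$. The Cauchy--Schwarz inequality and Hoeffding's lemma then give
\begin{equation}\label{eq:subg}
\E\exp\Big\{\theta\sum_{i=1}^n\big(\xi_i-\Gamma(y_i)\big)\Big\}\le e^{Kn\theta^2}\quad\text{for all real }\theta .
\end{equation}

\subsection{Splicing and Averaging}\label{ss:avg}

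From here through Section \ref{se:two} we assume $a>0$. If $n=k+m$, we write $G_m'$ for the cost $G_m$ computed from periods $k+1,\dots,n$. Every plan of length $n$ satisfies
\begin{equation}\label{eq:cut}
G_n(y)\ge G_k(y)+G_m'(y),
\end{equation}
and, given $\F_k$, its last $m$ levels form a plan of length $m$.

Conversely, let $y$ be a plan for the first $k$ periods, and let $y'$ be a plan for the last $m$, possibly chosen on the basis of $\F_k$. We \emph{splice} them by using the level $\max\{y_i',\,y_k-D_k-\dots-D_{i-1}\}$ in each period $i>k$. This level equals $y_i'$ once $i>k+2J/a$, so
\begin{equation}\label{eq:splice}
\text{the spliced plan costs at most }G_k(y)+G_m'(y')+K .
\end{equation}

The next lemma adapts the exponential weights method \cite{CL}. Slowly changing weights are a known way to handle losses with memory \cite{AHM}. Ordering up to a target whenever the stock permits is a standard device in inventory learning \cite{HR,HGGB,PX}.

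\begin{lemma}[Averaging]\label{lm:avg}
Given finitely many plans $y^\alpha$ and weights $w_\alpha>0$ with $\sum_\alpha w_\alpha\le1$, there is a plan $y$ such that
\[
G_n(y)\le G_n(y^\alpha)+\sqrt n\,\{K+\log(1/w_\alpha)\}\quad\text{for all }\alpha .
\]
\end{lemma}

\begin{proof}
Let $\eta=n^{-1/2}$, and let $p_i$ be the probability vector proportional to $w_\alpha\exp\{-\eta\sum_{t<i}\ell_t(y^\alpha)\}$. Applying Hoeffding's lemma to the ratios of successive normalizing constants gives
\begin{equation}\label{eq:hedge}
\sum_{i=1}^n\sum_\beta p_i^\beta\ell_i(y^\beta)\le G_n(y^\alpha)+\eta^{-1}\log(1/w_\alpha)+\eta nB^2/8 .
\end{equation}
Put $z_i=\sum_\alpha p_i^\alpha y_i^\alpha$ and $z_{i-1}'=\sum_\alpha p_i^\alpha y_{i-1}^\alpha$. Since $p_i^\alpha\ge e^{-\eta B}p_{i-1}^\alpha$, we have $|z_{i-1}'-z_{i-1}|\le\epsilon:=2JB\eta$. Each $y^\alpha$ is feasible, so $z_i\ge z_{i-1}-D_{i-1}-\epsilon$.

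Now let $y_1=z_1$ and $y_i=\max\{z_i,y_{i-1}-D_{i-1}\}$. This is a plan, and $y_i=z_t-D_t-\dots-D_{i-1}$ for some $t\le i$. Since $y_i\ge0$, we have $i-t\le2J/a$, and so $0\le y_i-z_i\le2J\epsilon/a$. Thus $(y_{i-1},y_i)$ is within $K\eta$ of $(z'_{i-1},z_i)$. By convexity, $\ell_i(y)\le\sum_\beta p_i^\beta\ell_i(y^\beta)+K\eta$, and \eqref{eq:hedge} finishes the proof.
\end{proof}

\subsection{Certainty Equivalents}

For bounded $X$ and $\lambda>0$, let $\rho_\lambda(X)=\lambda\log\E e^{X/\lambda}$, and let $\rho_0(X)=\operatorname{ess\,sup}X$. This is nonincreasing in $\lambda$. For $\lambda>0$ put
\[
u_n^+(\lambda)=\inf_y\rho_\lambda(G_n(y)),\qquad u_n^-(\lambda)=\sup_y\rho_\lambda(-G_n(y)).
\]
Conditioning on $U$ shows that randomization does not change these values. The plans that we choose below ignore $U$ unless we say otherwise.

\begin{lemma}\label{lm:g}
There are nonincreasing functions $g^\pm$, bounded by $B$ in absolute value, such that for all $n$ and all $\lambda>0$,
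\[
|u_n^\pm(\lambda)-ng^\pm(\lambda)|\le K,\qquad \pm\mu\le g^\pm(\lambda)\le\pm\mu+K/\lambda .
\]
The function $g^+$ extends continuously to $[0,\infty)$. For each $\lambda\ge0$, some plan satisfies $\rho_\lambda(G_n(y))\le ng^+(\lambda)+K$.
\end{lemma}

\begin{proof}
By \eqref{eq:cut} and \eqref{eq:splice}, we have $|u_{k+m}^\pm-u_k^\pm-u_m^\pm|\le K$. Fekete's lemma gives the limits $g^\pm=\lim u_n^\pm/n$ and the first bound. The second follows from \eqref{eq:xi}, \eqref{eq:subg}, Jensen's inequality, and comparison with the constant plan $s^*$.

Since $|\partial_\lambda\rho_\lambda(G_n)|\le nB/\lambda$, the function $g^+$ is continuous on $(0,\infty)$. We set $g^+(0)=g^+(0+)$. The last claim needs proof only for $\lambda=0$. For $\lambda>0$, the sets $\{y:\rho_\lambda(G_n(y))\le ng^+(0)+K\}$ are nonempty, convex, closed, and bounded in $L^2$. They shrink as $\lambda\downarrow0$, so by weak compactness they have a common element.
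\end{proof}

For $h\ge0$ define
\[
V_n^\pm(h)=\inf_{\lambda>0}\{ng^\pm(\lambda)+\lambda h\}=n\,v^\pm(h/n),\qquad\text{where }v^\pm=V_1^\pm .
\]
These functions are concave and nondecreasing. Lemma \ref{lm:g} gives $V_n^\pm(0)=\pm n\mu$ and $V_n^\pm(h)\le\pm n\mu+K\sqrt{nh}$. Hence they are continuous, and by concavity
\begin{equation}\label{eq:mod}
V_n^\pm(h+t)-V_n^\pm(h)\le K\min\{\sqrt{nt},\ t\sqrt{n/h}\}\quad\text{for }t>0 .
\end{equation}

\section{Step One: One Plan for Every Degree of Risk Aversion}\label{se:one}

Averaging the optimal plans over a fine grid of values of $\lambda$ would introduce a logarithmic factor. To avoid it, we use the outcome of the first half of the horizon to set the weights for the second half. A value of $\lambda$ receives a small weight only when the first half has left enough slack to pay for it.

\begin{proposition}\label{pr:univ}
For each $n$ there are a plan $\hat y$ and an $\F_n$-measurable variable $H\in\{0,1,2,\dots\}$ such that $\E e^H\le4$ and
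\[
G_n(\hat y)\le V_n^+(H)+K\sqrt n .
\]
\end{proposition}

\begin{proof}
Write $g=g^+$ and $V=V^+$. We prove the assertion by induction, with an error $e_n$ in place of $K\sqrt n$. For $n=1$ take $H=0$ and $e_1=B$. For $n\ge2$, let $k=\lceil n/2\rceil$ and $m=n-k$. In the first $k$ periods we follow the plan for horizon $k$, and we let $H$ be its associated variable.

On the event $\{H=h\}$, define the slack
\[
\chi(\lambda)=kg(\lambda)+\lambda h-V_k(h)\ge0,\qquad 0\le\lambda\le\sqrt n .
\]
The compact sets $S_j=\{\lambda:2(j-1)\sqrt n\le\chi(\lambda)\le2j\sqrt n\}$, $j\ge1$, cover $[0,\sqrt n]$, and only finitely many are nonempty. To each nonempty $S_j$ we attach two labels $\alpha$, one with $\lambda_\alpha=\min S_j$ and one with $\lambda_\alpha=\max S_j$. Each has weight $w_\alpha=e^{-j}/2$. Then $\sum_\alpha w_\alpha\le1$, and
\begin{equation}\label{eq:pay}
2\sqrt n\,\log(1/w_\alpha)\le\chi(\lambda_\alpha)+4\sqrt n .
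\end{equation}

For each label, Lemma \ref{lm:g} gives a plan $y^\alpha$ for the last $m$ periods and a variable $Z_\alpha$ such that
\[
G_m'(y^\alpha)\le mg(\lambda_\alpha)+\lambda_\alpha Z_\alpha+K,\qquad\E[e^{Z_\alpha}|\F_k]\le1 .
\]
Indeed, we define $Z_\alpha$ by equality if $\lambda_\alpha>0$, and we take $Z_\alpha=0$ otherwise. Let $Z=\log\sum_\alpha w_\alpha e^{Z_\alpha}$. Then $\E e^{H+Z}\le4$ and $Z_\alpha\le Z+\log(1/w_\alpha)$.

We average the plans $y^\alpha$ by Lemma \ref{lm:avg} and splice the result to the first $k$ periods. Since $\lambda_\alpha\le\sqrt n$, the total cost satisfies, for every label,
\begin{align*}
G_n&\le V_k(h)+e_k+mg(\lambda_\alpha)+\lambda_\alpha Z+2\sqrt n\,\log(1/w_\alpha)+K\sqrt n\\
&\le ng(\lambda_\alpha)+\lambda_\alpha(h+Z)+e_k+K\sqrt n ,
\end{align*}
where the second line uses \eqref{eq:pay}. To pass from the labels to all $\lambda$, write
\[
ng(\lambda)+\lambda(h+Z)=\frac nk\{\chi(\lambda)+V_k(h)\}+\lambda\Big(h+Z-\frac{nh}k\Big).
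\]
On $S_j$ the first term varies by at most $4\sqrt n$, and the second is least at $\min S_j$ or at $\max S_j$. Therefore
\[
G_n\le ng(\lambda)+\lambda(H+Z)+e_k+K\sqrt n\quad\text{for all }\lambda\in[0,\sqrt n].
\]

Now let $H'=\max\{0,\lceil H+Z-\log4\rceil\}$, so that $\E e^{H'}\le1+e<4$. Replacing $H+Z$ by $H'$ in the last display costs at most $\sqrt n\log4$. The bound then extends to $\lambda>\sqrt n$, because $H'\ge0$ and $ng(\sqrt n)\le n\mu+K\sqrt n\le ng(\lambda)+K\sqrt n$. So the assertion holds with $H'$ and $e_n=e_k+K\sqrt n$. Since $k\le2n/3$, this recursion gives $e_n=O(\sqrt n)$.
\end{proof}

\section{Step Two: From Exponential Moments to Quantiles}\label{se:two}

For bounded $X$ and $h>0$, let
\[
Q_h(X)=\max\{t:\P(X\ge t)\ge e^{-h}\}.
\]
Then $\P(X>Q_h(X))\le e^{-h}$, and Markov's inequality gives $Q_h(X)\le\rho_\lambda(X)+\lambda h$. Proposition \ref{pr:univ} gives $\P(H>h+2)<e^{-h}$. With \eqref{eq:mod} and Lemma \ref{lm:g}, we obtain
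\begin{equation}\label{eq:chernoff}
Q_h(G_n(\hat y))\le V_n^+(h)+K\sqrt n,\qquad Q_h(-G_n(y))\le V_n^-(h)+K
\end{equation}
for all plans $y$. By \eqref{eq:xi} and \eqref{eq:subg}, for all plans $y$ and all $h\ge\log2$ we also have
\begin{equation}\label{eq:median}
Q_h(G_n(y))\ge n\mu-K\sqrt n,\qquad Q_h(-G_n(s^*))\ge-n\mu-K\sqrt n .
\end{equation}

Our task is to show that the bounds \eqref{eq:chernoff} are tight within $O(\sqrt n)$, uniformly in $h$. One exponential moment shows tightness at some value of $h$, but not at a prescribed one. We correct the discrepancy in the second half of the horizon. This requires a section of the graph of $v^\pm$ that is centered at the target, a device familiar from the study of convex potentials \cite{Ca}.

\begin{lemma}[Splitting]\label{lm:split}
Let $(g,V,v)$ carry either sign. For each $A\ge1$ there is an $A'$, depending only on $A,a,J,c,c_h,c_p$, with the following property. Let $n\ge2$, $k=\lfloor n/2\rfloor$, $m=n-k$, and $h\ge A'$. Then there is a $\lambda\in(0,\sqrt n]$ such that, if a bounded variable $X$ satisfies
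\begin{equation}\label{eq:hyp}
\begin{aligned}
\rho_\lambda(X)&\ge kg(\lambda)-A\sqrt n,\\
Q_{j+1}(X)&\le V_k(j)+A\sqrt n\quad\text{for }j=0,1,2,\dots,
\end{aligned}
\end{equation}
then for some integer $0\le j\le h$ one has
\[
Q_{j+1}(X)+V_m(h-j)\ge V_n(h)-A'\sqrt n .
\]
\end{lemma}

\begin{proof}
First suppose that \eqref{eq:hyp} holds for an arbitrary $\lambda\in(0,\sqrt n]$, and write $Q_j=Q_j(X)$. We have
\[
\E e^{X/\lambda}\le\sum_{j\ge0}e^{-j+Q_{j+1}/\lambda}\quad\text{and}\quad\sum_{j\ge0}\frac1{(j+1)(j+2)}=1 .
\]
So, with $t_j=\log\{(j+1)(j+2)\}$, there is a $j$ for which
\[
Q_{j+1}-\lambda j+\lambda t_j\ge kg(\lambda)-A\sqrt n .
\]
Since $kg(\lambda)\ge V_k(0)$, the second part of \eqref{eq:hyp} and \eqref{eq:mod} give $\lambda(j-t_j)\le K\sqrt{nj}+2A\sqrt n$. If $j\ge10$, then $t_j\le\min\{j/2,2\sqrt j\}$, so $\lambda t_j\le2\lambda\sqrt j\le(4K+8A)\sqrt n$. If $j<10$, then $\lambda t_j\le5\sqrt n$. Thus, for a constant $A_1$ that does not depend on $\lambda$,
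\begin{equation}\label{eq:touch}
V_k(j)+A\sqrt n\ \ge\ Q_{j+1}\ \ge\ kg(\lambda)+\lambda j-A_1\sqrt n\ \ge\ V_k(j)-A_1\sqrt n .
\end{equation}
Put $\delta=(A+A_1)\sqrt n/k$. Since $g(\lambda)\ge v(x)-\lambda x$ for all $x\ge0$, we see from \eqref{eq:touch} that $r'=j/k$ maximizes $v(x)-\lambda x$ up to an error of $\delta$.

We now choose $\lambda$. Let $r=h/n$, and let $b$ be the largest number in $(0,r]$ with
\[
v(r)-\tfrac12\{v(r-b)+v(r+b)\}\le2\delta .
\]
Let $\Lambda$ be the affine function with $\Lambda(r)=v(r)-2\delta$ and $\Lambda(r+b)=v(r+b)$, and let $\lambda>0$ be its slope. The concave function $f=v-\Lambda$ has $f(r)=2\delta$, $f(r+b)=0$, and $f(r-b)\ge0$, with equality in the last relation if $b<r$. Hence $f\ge0$ on $I=[r-b,r+b]$, and $f\le0$ on $[0,\infty)\setminus I$.

If $b<r$, then $\Lambda$ is a chord of $v$, so $\lambda\le\{v(r+b)-v(0)\}/(r+b)\le K/\sqrt r$. If $b=r$, then $\lambda\le K/\sqrt r+2\delta/r$. Since $n\delta\le3(A+A_1)\sqrt n$, in both cases we have $\lambda\le\sqrt n$ once $h$ exceeds a suitable constant.

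For this $\lambda$, the point $r'$ found above has $f(r')\ge f(r)-\delta>0$, so $r'\in I$. In particular, $j\le2kr\le h$. The point $r''=(h-j)/m$ satisfies $kr'+mr''=nr$, and $k\le m$, so $r''\in I$ as well. Consequently,
\[
V_k(j)+V_m(h-j)\ge k\Lambda(r')+m\Lambda(r'')=V_n(h)-2n\delta .
\]
Together with \eqref{eq:touch}, this proves the lemma.
\end{proof}

\begin{proposition}\label{pr:quant}
For every $n$ and every $h\ge\log2$,
\begin{enumerate}
\item[(i)] every plan, randomized or not, satisfies $Q_h(G_n(y))\ge V_n^+(h)-K\sqrt n$;
\item[(ii)] some plan satisfies $Q_h(-G_n(y))\ge V_n^-(h)-K\sqrt n$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $h$ in any bounded range, both claims follow from \eqref{eq:median} and \eqref{eq:mod}. For $n=1$ they hold with error $e_1=B$. Take $n\ge2$, $k=\lfloor n/2\rfloor$, and $m=n-k$, and suppose that they hold for horizon $m$ with error $e_m$. It suffices to prove them for horizon $n$ and $h\ge A'+2$ with error $e_m+K\sqrt n$. We apply Lemma \ref{lm:split} with $h-2$ in place of $h$.

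For (i), let $y$ be a plan of length $n$. Put $X=\min\{G_k(y),G_k(\hat y)\}$, where $\hat y$ is the plan of Proposition \ref{pr:univ} for horizon $k$. By Lemma \ref{lm:avg}, some plan costs at most $X+K\sqrt k$. Lemma \ref{lm:g} then gives the first part of \eqref{eq:hyp} for every $\lambda$. The second part follows from \eqref{eq:chernoff} and \eqref{eq:mod}. The constant $A$ is independent of $y$, $n$, $h$, and $e_m$.

Let $j\le h-2$ be the integer given by Lemma \ref{lm:split}. With probability at least $e^{-(j+1)}$ we have $G_k(y)\ge Q_{j+1}(X)$. Given $\F_k$, with probability at least $e^{-(h-1-j)}$ we have $G_m'(y)\ge V_m^+(h-1-j)-e_m$. By \eqref{eq:cut} and \eqref{eq:mod},
\[
Q_h(G_n(y))\ge V_n^+(h-2)-A'\sqrt n-e_m\ge V_n^+(h)-K\sqrt n-e_m .
\]

For (ii), take the $\lambda$ given by Lemma \ref{lm:split} for the minus sign. Choose a plan $y$ of length $k$ that comes within $1$ of attaining $u_k^-(\lambda)$. Then $X=-G_k(y)$ satisfies \eqref{eq:hyp}, by Lemma \ref{lm:g}, \eqref{eq:chernoff}, and \eqref{eq:mod}. With the resulting $j$, splice $y$ to the plan that (ii) provides for horizon $m$ and level $h-1-j$. The two costs are independent, and the same computation applies, with \eqref{eq:splice} in place of \eqref{eq:cut}.
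\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $\tilde y$ use $U$ to select an integer $j\ge1$ with probability $1/\{j(j+1)\}$ and then follow the plan of Proposition \ref{pr:quant}(ii) for level $j$. Given $h\ge2$, let $j$ be the largest integer with $j+\log\{j(j+1)\}\le h$. Then $h-j\le3\sqrt j$, so the second bound in \eqref{eq:mod} gives
\[
Q_h(-G_n(\tilde y))\ge V_n^-(j)-K\sqrt n\ge V_n^-(h)-K\sqrt n .
\]
For $\log2\le h<2$, the constant plan $s^*$ satisfies the same final bound, by \eqref{eq:median}.

Let $y^\circ$ be the plan obtained by averaging $\hat y$, $\tilde y$, and $s^*$ with equal weights. It costs at most $K\sqrt n$ more than the cheapest of the three. By \eqref{eq:chernoff} and Proposition \ref{pr:quant}(i), for every plan $y$ and every $h\ge\log2$,
\begin{align*}
Q_h(G_n(y^\circ))&\le Q_h(G_n(y))+K\sqrt n,\\
-Q_h(-G_n(y^\circ))&\le-Q_h(-G_n(y))+K\sqrt n .
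\end{align*}
The first inequality compares the quantiles of order $1-e^{-h}$, and the second compares those of order $e^{-h}$. Together they cover all orders in $(0,1)$, so $G_n(y^\circ)\lst G_n(y)+K\sqrt n$. Lemma \ref{lm:reduce} completes the proof.
\end{proof}

\section{Step Three: Lower Bounds for Every Policy}\label{se:lower}

Every plan, and also $\pi_n^*$, has defect $O(n)$. So only the lower bounds in Theorems \ref{th:rates} and \ref{th:fixed} remain. By Lemma \ref{lm:reduce}, apart from Theorem \ref{th:fixed}(i) it suffices to bound $\Delta\ge0$ from below, assuming that a plan $y$ satisfies
\begin{equation}\label{eq:dom}
G_n(y)\lexp G_n(s)+\Delta\quad\text{for all constants }s\in[0,2J],
\end{equation}
or its analog for $\lst$. Letting $\theta\to0$ and $\theta\to\infty$ shows that $\lexp$ orders both means and essential suprema.

\subsection{Delays Alone Force a Defect of Order $\sqrt n$}

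We first prove Theorem \ref{th:rates} for $a>0$ and $q\ne\tau$. Let the demand be uniform on $[J-(J-a)/n,J]$. Replacing every demand by $J$ in the formula for $G_n$ then changes it by at most $K$. Put
\[
M=cJ+\frac{c_hc_pJ}{c_h+c_p},\qquad T=\sum_{i=1}^n(Y_i-\tau).
\]
For $s\in[J,2J]$, direct substitution gives
\[
|G_n(s)-nM-\beta T|\le K,\qquad\text{where }\beta=c_h(s-J)-c_p(2J-s).
\]
So \eqref{eq:dom} implies that $R=G_n(y)-nM-\Delta-K$ satisfies $R\lexp\beta T$ for every $\beta\in[-c_pJ,c_hJ]$. The choice $\beta=0$ gives $R\le0$.

Let $\tP$ be the equivalent law under which $Y_1,\dots,Y_n$ are Bernoulli$(\tau)$. Its density is $e^{\gamma T}/\E e^{\gamma T}$, where $\gamma=\log\frac{\tau(1-q)}{q(1-\tau)}\ne0$. Fix a nonzero $\beta\in[-c_pJ,c_hJ]$ with the sign of $\gamma$, and put $\theta=\gamma/\beta$. The inequality $\E e^{\theta R}\le\E e^{\gamma T}$ says that $\tE e^{\theta(R-\beta T)}\le1$. Hence $\tE(R-\beta T)^+\le1/\theta$. Since $R\le0$, we have $R\le\min\{0,\beta T\}+(R-\beta T)^+$, and therefore
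\[
\tE R\le\frac1\theta-\frac{|\beta|}2\,\tE|T| .
\]
On the other hand, $cJ+\tau L(s-J)+(1-\tau)L(s-2J)\ge M$ for every $s$. So \eqref{eq:xi}, applied with $q$ replaced by $\tau$, gives $\tE R\ge-\Delta-K$. Since $\tE|T|\asymp\sqrt n$, we conclude that $\Delta$ is at least of order $\sqrt n$.

Next we prove Theorem \ref{th:fixed}(iii). Applied to the uniform density on $[\max\{a,2J/3\},J]$, it also settles Theorem \ref{th:rates} for $a>0$ and $q=\tau$. The idea of exploiting equal means and unequal variances is that of timid and bold play \cite{WSA}.

For $s\in[J,2a]$ we have $F(s)=q=\tau$, so $\Gamma(s)=\mu$. On this interval $\ell_i(s)$ is affine in $s$ for $i\ge2$, with slope $c_hY_i-c_p(1-Y_i)$. The limit $\sigma^2(s)$ of $n^{-1}\operatorname{Var}G_n(s)$ is thus a quadratic with leading coefficient $(c_h+c_p)^2q(1-q)>0$. Choose $s',s''\in[J,2a]$ with $\sigma(s')<\sigma(s'')$. The central limit theorem for bounded stationary $1$-dependent sequences \cite{HRo}, together with the variance bound, gives
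\[
\E(G_n(s)-n\mu)^\pm=\sigma(s)\sqrt{n/(2\pi)}+o(\sqrt n).
\]
Suppose that \eqref{eq:dom} holds for $\lst$. We compare the positive part of $G_n(y)-n\mu$ with that for $s'$, and the negative part with that for $s''$. With \eqref{eq:xi}, this yields
\[
-B\le\E G_n(y)-n\mu\le2\Delta-\{\sigma(s'')-\sigma(s')\}\sqrt{n/(2\pi)}+o(\sqrt n).
\]
Again $\Delta$ is at least of order $\sqrt n$.

\subsection{Vanishing Demands Force a Defect of Order $n$}

We now prove Theorem \ref{th:rates} for $a=0$. The obstruction is that stock cannot be reduced once demand dries up. The same obstruction causes linear regret in adversarial inventory learning \cite{HGGB}. Here it has to be extracted from a comparison of distributions under a known i.i.d.\ law.

Put $\nu=c+2c_p$. Two constant plans satisfy
\begin{equation}\label{eq:two}
G_n(0)\le\nu\sum_{i=1}^nD_i,\qquad G_n(2\tau J)\le n(\nu J-2c_p\tau J).
\end{equation}
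For $1\le k\le n+1$, let $E_k$ be the event that $Y_1=\dots=Y_n=0$, that $D_i\ge J-J/n$ for $i<k$, and that $D_i\le J/n^2$ for $k\le i\le n$. Let $\tP$ be the law under which the demands are uniform on $[0,J]$, and set $\theta=1/\min_k\tP(E_k)$. As the true demand density we take $\psi(x)\propto e^{-\theta\nu x}$ on $[0,J]$. The density of $\tP$ with respect to $\P$ is then proportional to $\exp\{\theta\nu\sum_{i\le n}D_i\}$.

Assume \eqref{eq:dom}, and put $R=G_n(y)-\Delta-\nu\sum_{i\le n}D_i$. The first bound in \eqref{eq:two} gives $\tE e^{\theta R}\le1$. Hence $\tE R^+\le1/\theta$, and so $\tE[R|E_k]\le1$ for each $k$. Let $b_i=\tE[y_i|E_{n+1}]$. Since $y_i$ is $\F_{i-1}$-measurable, we also have $b_i=\tE[y_i|E_k]$ whenever $i\le k$. On $E_k$,
\begin{align*}
\ell_i(y)&\ge\nu J-c_py_{i-1}-\nu J/n&&\text{for }2\le i<k,\\
\ell_i(y)&\ge c_h(y_k-J/n)&&\text{for }k<i\le n,
\end{align*}
and $\sum_{i\le n}D_i\le(k-1)J+J/n$. Define $S_k=\Delta+K+c_p\sum_{i\le k}b_i$, with $K$ fixed and sufficiently large. Then $\tE[R|E_k]\le1$ implies
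\begin{equation}\label{eq:gron}
c_h(n-k)\,b_k\le S_{k-1}\quad\text{for }1\le k\le n .
\end{equation}

The second bound in \eqref{eq:two} gives $G_n(y)\le n(\nu J-2c_p\tau J)+\Delta$ almost surely. Taking expectations given $E_{n+1}$, we find that $S_n\ge2c_p\tau Jn$. Let $N=\lfloor(1-\tau/2)n\rfloor$. Since $b_i\le2J$, we have $S_N\ge c_p\tau Jn-2c_pJ$. For $k\le N$, however, \eqref{eq:gron} gives $S_k\le\{1+2c_p/(c_h\tau n)\}S_{k-1}$. Therefore
\[
c_p\tau Jn-2c_pJ\le S_N\le e^{2c_p/(c_h\tau)}(\Delta+K).
\]
Thus $\Delta$ is at least of order $n$, and the proof of Theorem \ref{th:rates} is complete.

\subsection{Linear Defects for a Fixed Density}

It remains to prove parts (i) and (ii) of Theorem \ref{th:fixed}. For a constant $s\in[0,2J]$, every $\ell_i(s)$ is at most
\[
W(s)=\max\{c_hs+\zeta,\ cJ+c_p(2J-s)\}.
\]
The first entry is approached when all $Y_i=1$ and all demands are near the appropriate endpoint of the support. The second is approached when all $Y_i=0$ and all demands are near $J$. So
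\[
nW(s)-B\le\operatorname{ess\,sup}G_n(s)\le nW(s).
\]
The function $W$ has the unique minimizer $\bar s\in[0,2J]$.

For (i), we use the structure of Bulinskaya's policy \cite{Bu}, as recorded in \cite[Section 1.2]{AS}. There is a sequence $0<s_k\uparrow s_\infty<\infty$ such that $\pi_n^*$ takes $y_i=\max\{X_i,s_{n-i+1}\}$, except in a bounded number of final periods, when it orders nothing. Outside those periods we have $s_{n-i+1}\le y_i\le s_\infty$. So the cost of $\pi_n^*$ is uniformly within $o(n)$ of the cost of the constant level $s_\infty$.

Mean optimality then forces $\Gamma(s_\infty)=\mu$, that is, $F(s_\infty)=\tau$. (For $q<1$ this places $s_\infty$ above the upper bound quoted in \cite{AS}, which we do not use.) By hypothesis $s_\infty\ne\bar s$, and comparison of essential suprema gives
\[
\Delta_n^{\rm exp}(\pi_n^*)\ge n\{W(s_\infty)-W(\bar s)\}-o(n),\qquad\text{where }W(s_\infty)>W(\bar s).
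\]

For (ii), we have $\zeta=0$, so \eqref{eq:dom} gives $G_n(y)\le nc_h\bar s+\Delta$. Consider the event that $Y_i=\dots=Y_n=1$ and $D_i+\dots+D_n\le1/n$. It has positive probability and is independent of $y_i$. On it we have $G_n(y)\ge(n-i+1)c_h(y_i-1/n)$. Hence, almost surely,
\[
(n-i+1)\,y_i\le n\bar s+\Delta/c_h+1 .
\]
Choose $\epsilon\in(0,1)$ so small that $s'=(\bar s+\epsilon)/(1-\epsilon)$ satisfies $F(s')<\tau$. If $\Delta/c_h+1>\epsilon n$, there is nothing to prove. Otherwise $y_i\le s'$ for all $i\le\epsilon n$, so $\Gamma(y_i)\ge\Gamma(s')>\mu$ for these $i$. By \eqref{eq:xi} and \eqref{eq:dom} with $s=s^*$,
\[
\Delta\ge\E G_n(y)-n\mu\ge\lfloor\epsilon n\rfloor\{\Gamma(s')-\mu\}-B .
\]
This completes the proof of Theorem \ref{th:fixed}.

\section{Further Connections and Open Problems}

For $a>0$, the proof also locates the best attainable upper quantiles. By \eqref{eq:chernoff} and Proposition \ref{pr:quant},
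\[
\big|\inf_yQ_h(G_n(y))-V_n^+(h)\big|\le K\sqrt n\quad\text{for all }h\ge\log2 .
\]
By Lemma \ref{lm:g}, $V_n^+(h)$ is within a constant of the optimal entropic value-at-risk \cite{Ah} at tail probability $e^{-h}$. In this model, then, the optimal values of value-at-risk and of the proxy used in \cite{HPG,Ma} differ by $O(\sqrt n)$, uniformly over all tail probabilities up to $1/2$.

Randomization entered only through the plan $\tilde y$. When the demand has a density it can be avoided. One orders nothing in the first period and uses $D_1$ to generate $U$ for the remaining periods. By \eqref{eq:cut} and \eqref{eq:splice}, this changes the bound by a constant.

Three questions remain open. First, Theorem \ref{th:fixed} does not give the least defect for every fixed density. For a log-concave density with $a>0$ and no tie among the mean-optimal levels, the order may be much smaller than $\sqrt n$. Second, when $a>0$ and $q=\tau$, we have proved the lower bound only for the usual stochastic order. Finally, when $a=0$, it would be good to have a necessary and sufficient condition on a fixed density for the least defect to be $o(n)$. Theorem \ref{th:fixed}(ii) suggests that such a condition should compare the stock that a manager wants to hold with the cost of being left with it.

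\begin{thebibliography}{99}

\bibitem{Ah} A. Ahmadi-Javid, Entropic value-at-risk: a new coherent risk measure, \emph{J. Optim. Theory Appl.} 155 (2012), 1105--1123.

\bibitem{AHM} O. Anava, E. Hazan, and S. Mannor, Online learning for adversaries with memory: price of past mistakes, \emph{Adv. Neural Inf. Process. Syst.} 28 (2015).

\bibitem{AS} A. Arlotto and J. M. Steele, A central limit theorem for costs in Bulinskaya's inventory management problem when deliveries face delays, arXiv:1609.09141 (2016).

\bibitem{BS} M. Bouakiz and M. J. Sobel, Inventory control with an exponential utility criterion, \emph{Oper. Res.} 40 (1992), 603--608.

\bibitem{Bu} E. V. Bulinskaya, Some results concerning optimum inventory policies, \emph{Theory Probab. Appl.} 9 (1964), 389--403.

\bibitem{Ca} L. A. Caffarelli, Boundary regularity of maps with convex potentials, \emph{Comm. Pure Appl. Math.} 45 (1992), 1141--1151.

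\bibitem{CL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}, Cambridge University Press, 2006.

\bibitem{CSSS} X. Chen, M. Sim, D. Simchi-Levi, and P. Sun, Risk aversion in inventory management, \emph{Oper. Res.} 55 (2007), 828--842.

\bibitem{HPG} J. L. Hau, M. Petrik, and M. Ghavamzadeh, Entropic risk optimization in discounted MDPs, \emph{Proc. AISTATS} (2023).

\bibitem{HGGB} M. Hihat, S. Ga\"iffas, G. Garrigos, and S. Bussy, Online inventory problems: beyond the i.i.d.\ setting with online convex optimization, \emph{Adv. Neural Inf. Process. Syst.} 36 (2023).

\bibitem{HRo} W. Hoeffding and H. Robbins, The central limit theorem for dependent random variables, \emph{Duke Math. J.} 15 (1948), 773--780.

\bibitem{HM} R. A. Howard and J. E. Matheson, Risk-sensitive Markov decision processes, \emph{Management Sci.} 18 (1972), 356--369.

\bibitem{HR} W. T. Huh and P. Rusmevichientong, A nonparametric asymptotic analysis of inventory planning with censored demand, \emph{Math. Oper. Res.} 34 (2009), 103--123.

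\bibitem{LZB} X. Li, H. Zhong, and M. L. Brandeau, Quantile Markov decision processes, arXiv:1711.05788 (2017).

\bibitem{Ma} A. Marthe, S. Bounan, A. Garivier, and C. Vernade, Efficient risk-sensitive planning via entropic risk measures, arXiv:2502.20423 (2025).

\bibitem{PX} A. Pineci and Y. Xu, Optimal hidden-target learning for online inventory optimization on general convex sets, arXiv:2606.14679 (2026).

\bibitem{SS} M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}, Springer, 2007.

\bibitem{WSA} A. B. Wagner, N. V. Shende, and Y. Altu\u{g}, A new method for employing feedback to improve coding performance, arXiv:1908.11428 (2019).

\end{thebibliography}

\end{document}
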